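\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tor}{\hat\Theta^{\mathrm{or}}}
\newcommand{\e}{\mathbf{e}}

\title{The Bandwidth--Accuracy Trade-off in One-Round Distributed Estimation of Inverse Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse $p\times p$ inverse covariance matrix is to be estimated from $M$ machines, each of which holds $n$ samples and sends one message of $B$ entries. For Gaussian data, and bandwidths at least nearly linear in $p$ times the degree of the graph, we determine the optimal squared error up to logarithmic factors, in terms of the strength of every edge. If $B=p^{2-c}$, an edge with partial correlation $\sqrt{2r\log p/n}$ retains a fraction $\min\{1,\,p^{-(\sqrt c-\sqrt r)_+^2}+B/(np)\}$ of its information. One method attains this without knowing the strengths, and no protocol does better, even when $n\ll p$. For strong edges and subgaussian data, a bandwidth proportional to the number of non-zero entries matches the estimator that knows the graph and sees all the data, for any $M$.
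\end{abstract}

\section{Introduction}

Large datasets are often stored at sites that can exchange only short summaries. This is a serious obstacle for graphical models. Their sufficient statistic has about $p^2$ entries, and a site with few samples cannot be sure which entries matter.

Arroyo and Hou \cite{AH} proposed that each machine send the largest entries of a debiased graphical lasso. Suppose that the inverse covariance has $s$ off-diagonal non-zeros, at most $d$ non-zeros per row, and edges of size $\Omega(\sqrt{\log p/n})$. Under an irrepresentability condition and for $M<p$, their theorem gives model selection and a squared Frobenius error of order
\begin{equation}\label{old}
(s+p)\max\left\{\frac{\log p}{nM},\frac{d^2\log^2p}{n^2}\right\},
\end{equation}
with bandwidth $p^{2-c}$ for an unspecified $c\in(0,1]$.

In this paper we first improve \eqref{old} to $(s+p)/(nM)$, with bandwidth $3(s+p)$, for every $M$ and without irrepresentability. Our main result then removes the condition on edge sizes for Gaussian data, and gives the optimal one-round error edge by edge. In particular, it identifies the best exponent $c$. It also shows that one round can be polynomially worse than two, even when one round suffices to recover the graph exactly.

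\subsection{Related Work}

Averaging debiased estimators was developed for regression in \cite{Lee}. For inverse covariances, Xu, Tian and Gu \cite{XTG} removed irrepresentability and treated transelliptical data, and Nezakati and Pircalabelu \cite{NP} treated unequal sample sizes. These methods transmit dense matrices, and their guarantees limit the number of machines.

The closest work on signal strength is that of Amiraz, Krauthgamer and Nadler \cite{AKN} for sparse normal means; see \cite{FN} for regression. Thresholding followed by voting, exponents of the form $(\sqrt c-\sqrt r)^2$, and a second round for estimation all appear in \cite{AKN}, which leaves signal-dependent lower bounds open. The lower bounds of \cite{BGMNW,ACST} for sparse means are worst-case over the signal size, and \cite{ACST} separates interactive from non-interactive protocols in that setting. Detection of a weak correlation is studied in \cite{DS}. The covariance bounds of \cite{RYA,TH} concern distributed variables rather than samples.

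Like \cite{BHO}, we bound the Fisher information of a message. Our difficulty is that the $p^2$ edge statistics are functions of only $np$ numbers, so they cannot be treated as independent. We handle this with Talagrand's transportation inequality \cite{Tal}, which has been used for other converses in information theory \cite{PW}. Our method combines CLIME \cite{CLL}, debiasing \cite{JvdG}, sample splitting \cite{WR}, covariance selection \cite{Dem} and penalized likelihood \cite{Roth}.

\subsection{Outline}

Section 2 describes the method. Section 3 states the error bounds and their optimality, and Section 4 evaluates them in an example. Section 5 discusses what remains open. All proofs are in the appendix.

\section{Distributed inverse covariance estimation by screening and completion}

Machine $m$ holds $X_m\in\mathbb R^{n\times p}$. All rows are i.i.d., with mean zero and covariance $\Sigma=\Theta^{-1}$. Let $\Sc$ be the support of $\Theta$, with $|\Sc|=s+p$ and at most $d$ elements per row. The \emph{edges} are the pairs $e=(i,j)\in\Sc$ with $i<j$. Put $\varrho_{ij}=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$, and call $a_e=\sqrt n|\varrho_e|$ the \emph{strength} of $e$. Sample covariances are uncentered, and $\|\cdot\|_\infty$ is the entrywise maximum norm.

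Let $Q=npM$ and $w=\lceil10\log_2Q\rceil$. In a \emph{one-round protocol with bandwidth $B$}, each machine sends $Bw$ bits to the hub. These bits may be any function of its data and of shared or private randomness. We use $w$ bits to send one labelled number, clipped to $[-Q,Q]$ and rounded to a multiple of $Q^{-4}$. Thus $B$ counts entries, as in \cite{AH}.

Given a sample covariance $\hat\Sigma$ of $n'$ observations, let column $j$ of $\tilde\Theta$ minimize $\|v\|_1$ subject to $\|\hat\Sigma v-\e_j\|_\infty\le\lambda$. Define
\begin{equation}\label{stat}
D=\tilde\Theta+\tilde\Theta^T-\tilde\Theta^T\hat\Sigma\tilde\Theta,\qquad T_{ij}=\sqrt{n'}\,D_{ij}/\sqrt{D_{ii}D_{jj}}.
\end{equation}
The bias left in $D$ does not average out, and thresholding adds more. We therefore use $T$ only to choose positions. The values sent are covariances of held-out samples, which are exactly unbiased given that choice. Algorithm \ref{alg1} sends at most $B$ entries whenever $B\ge3p$.

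\begin{algorithm}[ht]
\caption{Screened covariance entries (on each machine)}\label{alg1}
\begin{algorithmic}
\State \textbf{Input:} Data $X_m$, tolerance $\lambda$, number of folds $J\ge2$, threshold $t$.
\State 1) Split the rows into $J$ folds whose sizes $n_f$ differ by at most one.
\State 2) For each fold $f$, compute $T$ from the $n'=n-n_f$ other rows and list the pairs $i<j$ with $|T_{ij}|>t$. Empty the list if $T$ is undefined or if the list has more than $B/(3J)$ pairs.
\State 3) For each $f$, send the listed entries of the sample covariance of fold $f$.
\State 4) Send the diagonal of $X_m^TX_m/n$ and the first $n_0=\min\{n,\lfloor B/(3p)\rfloor\}$ rows of $X_m$.
\end{algorithmic}
\end{algorithm}

The hub turns a partially known covariance into an inverse covariance. Let $\mathcal K$ be the set of symmetric matrices with eigenvalues in $[1/(2L),2L]$, where $L$ is as in (C1) below. For a symmetric matrix $S$ and symmetric weights $\nu_{ij}\in[0,\infty]$, define
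\[
\Psi(S,\nu)=\arg\min_{W\in\mathcal K}\Big\{\mathrm{tr}(SW)-\log\det W+\sum_{i,j}\nu_{ij}|W_{ij}|\Big\}.
\]
An infinite weight forces $W_{ij}=0$, so that $S_{ij}$ is not needed. Write $\Psi_{\mathcal T}(S)$ when $\nu$ is zero on $\mathcal T$ and infinite elsewhere. Our benchmark is the \emph{oracle} $\Tor=\Psi_{\Sc}(\hat\Sigma^{\rm full})$, which uses the true graph and all $nM$ samples.

\begin{algorithm}[ht]
\caption{Completion (at the hub)}\label{alg2}
\begin{algorithmic}
\State \textbf{Input:} The $M$ messages, a constant $C_\nu$.
\State 1) Let $N_{ef}$ be the number of machines that list $e$ for fold $f$, and let $N_e=\min_fN_{ef}$.
\State 2) If $N_e\ge1$, average the values received for $e$ within each fold, and combine the folds with weights $n_f/n$ to get $\bar\Sigma_e$. On the diagonal, average all $M$ values and set $N_e=M$. Extend by symmetry.
\State 3a) \emph{Voting.} Return $\hat\Sc=\{e:N_e\ge M/2\}$ and $\hat\Theta^{\rm vote}=\Psi_{\hat\Sc}(\bar\Sigma)$.
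\State 3b) \emph{Weighting.} Where $nN_e/J<Mn_0$, take $\bar\Sigma_e$ from the sample covariance of the $Mn_0$ raw rows instead. Set $\nu_e^2=C_\nu\log p/\max\{nN_e/J,Mn_0\}$ and return $\hat\Theta^{\rm wt}=\Psi(\bar\Sigma,\nu)$.
\end{algorithmic}
\end{algorithm}

The voting version does not use the raw rows, so they can be withheld in that case.

\section{Theoretical results}

We use the following conditions.
\begin{enumerate}[label=\textbf{(C\arabic*)}]
\item The eigenvalues of $\Sigma$ lie in $[1/L,L]$, for a known $L\ge2$.
\item Each sample $x$ satisfies $\|v^Tx\|_{\psi_2}\le K$ for all unit vectors $v$.
\item The samples are Gaussian, $n\ge d^2\log^3p$, and $30\,dp\log^2p\le B\le p^2$.
\end{enumerate}
Conditions (C1) and (C3) imply (C2). Constants depend only on $L$, $K$ and any parameters declared fixed, and $p$ exceeds such a constant. Limits are taken as $p\to\infty$. We set $\lambda=C_\lambda\sqrt{\log p/n}$, and take $C_\lambda$, $C_\nu$ and $C_t$ to be large constants. Under (C3), we use $J\le\lceil\log p\rceil$ and
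\begin{equation}\label{tune}
q=\frac{B}{6Jp^2},\qquad \Delta=\frac{C_t}{\sqrt{\log p}},\qquad t=\sqrt{2\log(1/q)}+\Delta .
\end{equation}
The rates are expressed through
\[
\tau=\sqrt{2\log(p^2/B)},\qquad \kappa_0(a)=e^{-(\tau-a)_+^2/2},\qquad \kappa(a)=\min\Big\{1,\ \kappa_0(a)+\frac B{np}\Big\}.
\]
The first lemma describes one list. Here $\bar\Phi$ is the upper tail of the standard normal law.

\begin{lemma}\label{screen}
Assume (C1).
\begin{enumerate}
\item If (C2) holds and $n\ge Cd^2\log p$, then $\max_{i,j}|T_{ij}-\sqrt{n'}\varrho_{ij}|\le C\sqrt{\log p}$ with probability at least $1-3p^{-8}$.
\item Under (C3) and \eqref{tune}, a non-edge is listed with probability at most $q+p^{-4}$. An edge $e$ is listed with probability at least
\[
\pi_e:=\bar\Phi\big(t+\Delta-(1-2/J)a_e\big)-p^{-4}.
\]
If $J=\lceil\log p\rceil$, then $\pi_e\ge\kappa_0(a_e)/(C\log^{3/2}p)$.
\end{enumerate}
\end{lemma}

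Part 1 is enough to improve the theorem of \cite{AH} in its own setting.

\begin{theorem}\label{strong}
Assume (C1) and (C2). There is a constant $C_1$ with the following property. Suppose that $n\ge C_1d^2\log p$ and that every edge has $a_e\ge C_1\sqrt{\log p}$. Take $J=2$ and $t=C_1\sqrt{\log p}/4$. Then for all $M\ge1$ and $B\ge3(s+p)$:
\begin{enumerate}
\item $\Pb(\hat\Sc=\Sc)\ge1-O(1/p)$.
\item $\displaystyle\|\hat\Theta^{\rm vote}-\Theta\|_F^2=O_\Pb\Big(\frac{s+p}{nM}\Big)$ and $\displaystyle\|\hat\Theta^{\rm vote}-\Tor\|_F^2=o_\Pb\Big(\frac{s+p}{nM}\Big)$.
\end{enumerate}
\end{theorem}

In \cite{AH}, edges are normalized by the asymptotic standard deviation of the debiased entry. This agrees with our normalization up to constants when those deviations are bounded below, as they are for Gaussian data. The proof there also needs a large constant in the signal condition, since every machine must retain every edge.

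Our sample size condition follows from the hypotheses of \cite{AH}. These bound the maximum absolute row sums of $\Sigma$ and of $((\Sigma\otimes\Sigma)_{\Sc\Sc})^{-1}$. The matrix $\e_i\e_i^T\Theta$ is supported on $\Sc$, and $\Sigma(\e_i\e_i^T\Theta)\Sigma=\Sigma\e_i\e_i^T$. Hence $\|\Theta\e_i\|_1\le C$, and the degree is at most $C\sqrt n/\min_ea_e$.

We now allow edges of any strength. For a profile $\mathbf a=(a_1,\dots,a_k)$ of positive numbers, define
\[
\mathcal R(\mathbf a)=\frac p{nM}+\sum_{l=1}^k\min\left\{\frac{a_l^2}{n},\ \frac1{nM\kappa(a_l)}\right\}.
\]
Let $\mathcal G(\mathbf a)$ be the class of Gaussian models that satisfy (C1), have at most $d$ non-zeros per row, and have exactly $k$ edges, the $l$th with strength in $[a_l,2a_l]$. The positions of the edges are arbitrary.

\begin{theorem}[Main theorem]\label{main}
Assume (C1) and (C3), and let $M\ge1$.
\begin{enumerate}
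\item Use $J=\lceil\log p\rceil$ and \eqref{tune}. For every $\Theta$, with probability $1-O(1/p)$,
\[
\|\hat\Theta^{\rm wt}-\Theta\|_F^2\le C\log^{7/2}p\cdot\mathcal R\big((a_e)_{e\text{ edge}}\big).
\]
\item Fix $A>0$. Let $k\le(d-1)p/10$ and $\max_la_l\le A\sqrt{\log p}$. Every one-round protocol with bandwidth $B$ and output $\hat\Theta$ satisfies
\[
\sup_{\Theta\in\mathcal G(\mathbf a)}\Pb\left(\|\hat\Theta-\Theta\|_F^2\ge\frac{\mathcal R(\mathbf a)}{Cw\log^3p}\right)\ge\frac17 .
\]
\end{enumerate}
\end{theorem}

Since $\kappa$ is nondecreasing, the rate in part 1 is at most $4\mathcal R(\mathbf a)$ on $\mathcal G(\mathbf a)$. So $\mathcal R(\mathbf a)$ is the minimax rate for each such profile, up to powers of $\log(npM)$. A single method attains it without knowing $\mathbf a$, $s$ or $d$. The two terms of $\kappa$ come from sending screened entries and from sending raw rows. By part 2, no other encoding improves on the better of these by more than logarithmic factors.

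\begin{corollary}\label{cor}
Fix $r>0$ and $c\in(0,1)$. Assume (C1) and (C3) with $B=p^{2-c}$, and consider models in which every edge has $a_e\ge\sqrt{2r\log p}$.
\begin{enumerate}
\item If $c<r$, there are constants $J$ and $M_0$ such that, with \eqref{tune}, both conclusions of Theorem \ref{strong} hold for all $M\ge M_0$.
\item If $c>r$ and $s\le(d-1)p/5$ is even, then for every one-round protocol there is such a model in which, with probability at least $1/7$,
\[
\|\hat\Theta-\Theta\|_F^2\ge\frac{s}{nM}\cdot\frac{\min\{M,\ p^{(\sqrt c-\sqrt r)^2},\ np/B\}}{Cw\log^3p}.
\]
\item If $c>r$ and $M\ge p^{(\sqrt c-\sqrt r)^2}\log^3p$, one round still recovers $\Sc$ with probability $1-O(1/p)$. A second round then gives squared error $O_\Pb((s+p)/(nM))$.
\end{enumerate}
\end{corollary}

Suppose that $s\asymp dp$ and that $n$ and $M$ are positive powers of $p$. Within the range (C3), the critical bandwidth for the oracle rate in one round is then $\min\{p^{2-r},np\}$, up to factors $p^{o(1)}$.

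\section{An example}

Take $d=3$, $s\asymp p$, $n=p^{0.75}$, $M=p^{0.9}$ and $B=p^{1.36}$. Then $c=0.64$ and $B/(np)=p^{-0.39}$. The table gives the optimal error divided by $(s+p)/(nM)$, ignoring logarithms. Its entries are computed from Section 3 and are not simulated.
\begin{center}
\begin{tabular}{c|ccc}
$r$ & One round & Attained by & Two rounds\\\hline
$0.81$ & $1$ & screened entries & $1$\\
$0.16$ & $p^{0.16}$ & screened entries & $1$\\
$0.01$ & $p^{0.39}$ & raw rows & $1$
\end{tabular}
\end{center}
In all three cases the hub can identify the graph after one round. For comparison, the bound \eqref{old} exceeds the oracle rate by $p^{0.15}$ here, however large $r$ is.

\section{Discussion}

The bias term in \eqref{old} can be avoided in a single round. What cannot be avoided is the factor $\kappa$: machines must choose what to send before the graph is known, and they often omit a weak edge. Theorem \ref{main} measures this loss for each edge.

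The logarithmic factors in the two bounds do not match. The theorem also leaves open non-Gaussian data, bandwidths below $dp\log^2p$, and local sample sizes below $d^2\log^3p$.

\section{Appendix}

We use the following standard facts \cite{BLM,Ver}.
\begin{enumerate}[label=(F\arabic*)]
\item The mean of $N\ge\log p$ i.i.d.\ products of two variables with bounded $\psi_2$ norms is within $C\sqrt{\log p/N}$ of its expectation, with probability at least $1-p^{-10}$.
\item A binomial $N$ with mean $\mu$ has $\Pb(N\le\mu/2)\le e^{-\mu/8}$ and $\Pb(N\ge2\mu+x)\le e^{-x}$.
\item For $x\ge0$, $\ e^{-x^2/2}/(C(1+x))\le\bar\Phi(x)\le e^{-x^2/2}/2$.
\item A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its median by $x$ with probability at most $e^{-x^2/(2\sigma^2)}$. The operator norm of a standard Gaussian $n\times b$ matrix exceeds $\sqrt n+\sqrt b+x$ with probability at most $e^{-x^2/2}$.
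\end{enumerate}
With probability $1-O(1/p)$, all data entries are at most $\sqrt Q$ in absolute value. Then nothing is clipped, and rounding changes each $\bar\Sigma_e$ by at most $Q^{-3}$. We analyze exact values and add this error where needed. Under (C3) we have $\tau\le\sqrt{2\log p}$, $t\le2\sqrt{\log p}$ and $\kappa_0\ge1/p$.

\begin{proof}[Proof of Lemma \ref{screen}]
\emph{Part 1.} We have $n'\ge n/3$. By (F1), with probability at least $1-3p^{-8}$,
\begin{equation}\label{good}
\|\hat\Sigma-\Sigma\|_\infty,\quad\|\hat\Sigma\Theta-I\|_\infty,\quad\|\Theta\hat\Sigma\Theta-\Theta\|_\infty\ \le\ \lambda .
\end{equation}
On this event the columns of $\Theta$ are feasible. Each column $v$ of $H=\tilde\Theta-\Theta$ therefore satisfies $\|\hat\Sigma v\|_\infty\le2\lambda$ and, by $\ell_1$ minimality, $\|v\|_1\le2\sqrt d\|v\|_2$. Thus
\[
\|v\|_1^2/(4dL)\le v^T\Sigma v\le2\lambda\|v\|_1+\lambda\|v\|_1^2 .
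\]
Since $8dL\lambda\le1$, we get $\|v\|_1\le16dL\lambda$. Expanding \eqref{stat} gives
\[
D-(2\Theta-\Theta\hat\Sigma\Theta)=-H^T(\hat\Sigma\Theta-I)-(\hat\Sigma\Theta-I)^TH-H^T\hat\Sigma H,
\]
whose entries are at most $64Ld\lambda^2$ in absolute value. Hence $\|D-\Theta\|_\infty\le9\lambda$, and the claim follows from (C1).

\emph{Part 2.} Multiply the $n'\times p$ data matrix by $\Theta$, and call the resulting columns $\xi_j$. Its rows are $N(0,\Theta)$. For $i\neq j$, the vector $\xi_j-\Theta_{ij}\xi_i/\Theta_{ii}$ is independent of $\xi_i$, so
\[
G_{ij}=-\frac{\langle\xi_i,\ \xi_j-\Theta_{ij}\xi_i/\Theta_{ii}\rangle}{\|\xi_i\|_2\sqrt{\Theta_{jj}(1-\varrho_{ij}^2)}}
\]
is exactly standard normal. With $g_i=\|\xi_i\|_2/\sqrt{n'\Theta_{ii}}$,
\[
\sqrt{n'}\,\frac{(2\Theta-\Theta\hat\Sigma\Theta)_{ij}}{\sqrt{\Theta_{ii}\Theta_{jj}}}=\sqrt{n'}\varrho_{ij}(2-g_i^2)+g_i\sqrt{1-\varrho_{ij}^2}\,G_{ij}.
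\]
Suppose that \eqref{good} holds and that $\max|G_{ij}|\le4\sqrt{\log p}$; the latter fails with probability at most $p^{-6}$. Both $g_i$ and $D_{ii}/\Theta_{ii}$ are $1+O(\lambda)$. By (C3), $\lambda=O(1/\log p)$ and $\sqrt nd\lambda^2=O(1/\sqrt{\log p})$. If $\sqrt{n'}|\varrho_{ij}|>8\sqrt{\log p}$, it follows that $|T_{ij}|>t$. Otherwise,
\begin{equation}\label{approx}
|T_{ij}-\sqrt{n'}\varrho_{ij}-G_{ij}|\le\Delta .
\end{equation}

Next we check that the list fits. Color the graph properly with $d$ colors. Fix $i$ and one color. As $j\ne i$ ranges over the non-neighbors of $i$ of that color, the $\xi_j$ are independent of each other and of $\xi_i$. The corresponding $G_{ij}$ are therefore independent. By (F2), (F3) and a union bound, except with probability $p^{-5}$, at most $2p^2q+7dp\log p$ ordered non-edges have $|G_{ij}|>t-\Delta$. By \eqref{approx} and the symmetry of $T$, the list then has at most $p^2q+4dp\log p\le B/(3J)$ pairs.

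The excluded events have total probability at most $p^{-4}$. Both listing bounds now follow from \eqref{approx} and $\sqrt{n'/n}\ge1-2/J$.

For the last claim, monotonicity lets us assume $a_e\le\tau$. The argument of $\bar\Phi$ is then
\[
x=\sqrt{\tau^2+2\log(6J)}-a_e+O(1/\sqrt{\log p}).
\]
So $x^2\le(\tau-a_e)^2+2\log(6J)+C$. Apply (F3), and absorb $p^{-4}$ using $\kappa_0\ge1/p$.
\end{proof}

\begin{lemma}\label{complete}
Assume (C1).
\begin{enumerate}
\item $\Psi_\Sc(\Sigma)=\Theta$, and $\|\Psi_\Sc(S)-\Psi_\Sc(S')\|_F\le4L^2\|(S-S')_\Sc\|_F$.
\item If $|S_{ij}-\Sigma_{ij}|\le\nu_{ij}<\infty$ for all $i,j$, then for every $\Theta'\in\mathcal K$ with support $\mathcal T$,
\[
\|\Psi(S,\nu)-\Theta\|_F\le C\big(\|\Theta'-\Theta\|_F+\|\nu_{\mathcal T}\|_F\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $W,W'\in\mathcal K$ and $H=W-W'$,
\begin{equation}\label{convex}
\langle W'^{-1}-W^{-1},H\rangle=\mathrm{tr}(W'^{-1}HW^{-1}H)\ge\|H\|_F^2/(4L^2).
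\end{equation}
If $W=\Psi(S,\nu)$ and $W'$ has finite penalty, optimality gives
\begin{equation}\label{opt}
\langle S-W^{-1},H\rangle\le\sum\nu_{ij}(|W'_{ij}|-|W_{ij}|).
\end{equation}
In part 1, the gradient vanishes at $\Theta$ when $S=\Sigma$. Adding \eqref{opt} for the two minimizers bounds the left side of \eqref{convex} by $\langle S'-S,H\rangle$. Since $H$ is supported on $\Sc$, part 1 follows.

For part 2 take $W'=\Theta'$. Outside $\mathcal T$, the penalty cancels the contribution of $\Sigma-S$. Hence
\[
\|H\|_F^2/(4L^2)\le\langle\Theta'^{-1}-\Sigma,H\rangle+2\sum_{\mathcal T}\nu_{ij}|H_{ij}|.
\]
Conclude with Cauchy--Schwarz and $\|\Theta'^{-1}-\Sigma\|_F\le2L^2\|\Theta'-\Theta\|_F$.
\end{proof}

\begin{lemma}\label{vote}
Assume (C1) and (C2), and let $J$ be fixed. Suppose that each list misclassifies each pair with probability at most $\epsilon$, where $\epsilon\to0$ and $(4\epsilon)^{M/2}=O(p^{-3})$. Then both conclusions of Theorem \ref{strong} hold.
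\end{lemma}

\begin{proof}
For a given pair and fold, at least half of the machines err with probability at most $2^M\epsilon^{M/2}$. A union bound gives $\Pb(\hat\Sc\ne\Sc)=O(1/p)$.

Fix an edge $e$ and a fold $f$, and condition on all lists for that fold. The $M$ fold covariances at $e$, whether sent or not, remain i.i.d.\ with variance $\sigma^2\le C/n$. The mean of those sent, minus the mean of all, has second moment $\sigma^2(1/N_{ef}-1/M)$. On $\{N_{ef}\ge M/2\}$ this is at most $2\sigma^2(M-N_{ef})/M^2$, whose expectation is at most $2\sigma^2\epsilon/M$. By convexity over the folds,
\[
\E\big[\|(\bar\Sigma-\hat\Sigma^{\rm full})_\Sc\|_F^2\,;\ \hat\Sc=\Sc\big]\le C\epsilon s/(nM).
\]
Rounding adds $O((s+p)Q^{-6})$ to the squared norm. Also $\E\|(\hat\Sigma^{\rm full}-\Sigma)_\Sc\|_F^2\le C(s+p)/(nM)$. Lemma \ref{complete}(1) and Markov's inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{strong}]
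For large $C_1$, on the event of Lemma \ref{screen}(1), the pairs above the threshold are exactly the $s/2\le B/6$ edges. Apply Lemma \ref{vote} with $\epsilon=3p^{-8}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 1]
Given the lists for fold $f$, the average received for $e$ is a mean of $N_{ef}n_f\ge N_en/(2J)$ i.i.d.\ products with expectation $\Sigma_e$. Both $n_f$ and $n_0$ exceed $\log p$. Apply (F1) to each fold, to the diagonal and to the raw rows. With probability $1-O(1/p)$, and including rounding, $|\bar\Sigma_e-\Sigma_e|\le\nu_e$ for all entries.

Call an edge \emph{visible} if $M\pi_e\ge40\log p$ or $a_e\ge8\sqrt{\log p}$. With probability $1-O(1/p)$, all visible edges have $N_e\ge M\pi_e/2$. In the first case this follows from (F2). In the second case $\pi_e\ge1-2p^{-4}$, and we apply Markov's inequality to the number of misses in each fold.

A visible edge thus has $\nu_e^2\le C\log^2p/(n\max\{1,M\pi_e\})$. Any other edge has $\Theta_e^2\le C\log p/n$ and $M\pi_e<40\log p$, so $\Theta_e^2$ obeys the same bound. Moreover, every entry has $\nu_e^2\le C\log p/(Mn_0)$, and $n_0\ge n\min\{1,B/(np)\}/6$. By Lemma \ref{screen}(2), every edge satisfies
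\begin{equation}\label{edge}
\min\{\Theta_e^2,\nu_e^2\}\le C\min\left\{\frac{a_e^2}{n},\ \frac{\log^{7/2}p}{nM\kappa(a_e)},\ \frac{\log^2p}n\right\}.
\end{equation}
Form $\Theta'$ by deleting the edges with $|\Theta_e|\le\nu_e$. By \eqref{edge} and (C3),
\[
\|\Theta'-\Theta\|_{\rm op}\le Cd\log p/\sqrt n\le1/(2L),
\]
so $\Theta'\in\mathcal K$. Lemma \ref{complete}(2) bounds the squared error by $C\sum_i\nu_{ii}^2+C\sum_e\min\{\Theta_e^2,\nu_e^2\}$. Use \eqref{edge} and $\nu_{ii}^2\le C\log^2p/(nM)$.
\end{proof}

The next lemma is the main step of the lower bound. It allows many more directions $u_i$ than dimensions. From now on $h=\lfloor p/2\rfloor$ and $\gamma=\log p/n$.

\begin{lemma}\label{info}
Let $n$ and $B$ be as in (C3), and fix $C_0$. Let $u_1,\dots,u_h\in\mathbb R^n$ be unit vectors with
\begin{equation}\label{rip}
\Big\|\sum_iv_iu_i\Big\|_2^2\le C_0(\|v\|_2^2+\gamma\|v\|_1^2)\quad\text{for all }v.
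\end{equation}
Let $Z$ be a standard Gaussian $n\times h$ matrix, and let $Y=Y(Z)$ take at most $2^{Bw}$ values. Let $\mathcal I_{ij}$ be the Fisher information in $Y$ about $\theta$, at $\theta=\alpha_i$, when column $Z_j$ is shifted by $\theta u_i$. If $0\le\alpha_i\le\alpha$ for all $i$, then
\[
h^{-2}\sum_{i,j}\mathcal I_{ij}\le Cw\log^3p\cdot\kappa(\alpha).
\]
\end{lemma}

\begin{proof}
Since $\mathcal I_{ij}\le1$, we may assume $\kappa(\alpha)<1$, and hence $\alpha<\tau$. All expectations below are under the unshifted law.

\emph{Coupling.} Talagrand's inequality \cite{Tal} states that a law with relative entropy $D_0$ with respect to a standard Gaussian can be coupled with that Gaussian at mean squared distance at most $2D_0$. The law of $Z$ given $Y=y$ has relative entropy $-\log\Pb(Y=y)$. Coupling for each $y$, we obtain a standard Gaussian $Z'$, independent of $Y$, with
\begin{equation}\label{transport}
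\E\|Z-Z'\|_F^2\le2Bw.
\end{equation}
Fix $i,j$, and put $z=\langle u_i,Z_j\rangle$, $\psi=\exp(\alpha_iz/2-\alpha_i^2/4)$ and $\chi=(z-\alpha_i)\psi$. A prime denotes the same quantity computed from $Z'$. The likelihood ratio is $\psi^2$ and its derivative in $\theta$ is $\psi\chi$. Hence
\[
\mathcal I_{ij}=\E\left[\frac{\E[\psi\chi\mid Y]^2}{\E[\psi^2\mid Y]}\right].
\]
In $L^2$ of the conditional law given $Y=y$, the variables $\psi'$ and $\chi'$ are orthonormal. In that space,
\[
\frac{|\langle\psi,\chi\rangle|}{\|\psi\|}\le\|\chi-\chi'\|+\left|\Big\langle\frac\psi{\|\psi\|}-\psi',\chi'\Big\rangle\right|\le\|\chi-\chi'\|+2\|\psi-\psi'\|.
\]
Therefore
\begin{equation}\label{fisher}
\mathcal I_{ij}\le8\,\E\big[(\psi-\psi')^2+(\chi-\chi')^2\big].
\end{equation}

\emph{Truncation.} Let $\Lambda=e^{\alpha\tau-\alpha^2/2}\le p$ and $R=3\sqrt{\log p}$. Put $\phi_i(z)=\min\{\psi^2,\Lambda\}$ and $\tilde\psi=\sqrt{\phi_i(z)}$. Let $\tilde\chi$ be $\tilde\psi$ times the projection of $z-\alpha_i$ onto $[-R,R]$.

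Since $\alpha_i\le\alpha<\tau$, truncation has an effect only when $z>\tau$ or $|z-\alpha_i|>R$. There the total squared change is at most $\psi^2(1+(z-\alpha_i)^2)$. Weighting by $\psi^2$ makes $z-\alpha_i$ standard normal, so
\begin{equation}\label{trunc}
\E\big[(\psi-\tilde\psi)^2+(\chi-\tilde\chi)^2\big]\le(1+R^2)\kappa_0(\alpha)+p^{-4}.
\end{equation}
The same holds with primes. As a function of $z$, $\tilde\psi$ is nondecreasing. The derivatives of $\tilde\psi$ and $\tilde\chi$ are bounded by $C\log p\cdot\tilde\psi$. Thus
\begin{equation}\label{lip}
(\tilde\psi-\tilde\psi')^2+(\tilde\chi-\tilde\chi')^2\le C\log^2p\,\big(\phi_i(z)+\phi_i(z')\big)\langle u_i,Z_j-Z'_j\rangle^2.
\end{equation}

\emph{Summing over directions.} For $x\in\mathbb R^n$, write $\phi_i=\phi_i(\langle u_i,x\rangle)$ and $F(x)=\sum_i\phi_i$. By \eqref{rip} and Cauchy--Schwarz, the matrix with columns $\sqrt{\phi_i}\,u_i$ has squared operator norm at most $C_0(\Lambda+\gamma F(x))$. Passing to its transpose,
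\begin{equation}\label{frame}
\sum_i\phi_i\langle u_i,v\rangle^2\le C_0(\Lambda+\gamma F(x))\|v\|_2^2\quad\text{for all }v\in\mathbb R^n.
\end{equation}
The derivative of $\phi_i$ is bounded by $\alpha\phi_i$. So \eqref{rip} also gives $\|\nabla F\|_2^2\le C_0\alpha^2F(\Lambda+\gamma F)$ almost everywhere. Consequently,
\[
\|\nabla\log(\Lambda+\gamma F)\|_2^2\le C_0\alpha^2\gamma\le2C_0/\log p.
\]
Since $\E F(Z_j)\le h$, the median of $F(Z_j)$ is at most $2h\le p$. By (F4), with probability at least $1-2p^{-10}$, we have $\Lambda+\gamma F\le C(\Lambda+\gamma p)$ at both $Z_j$ and $Z_j'$.

On this event, sum \eqref{lip} over $i$ using \eqref{frame}. Off this event, the left side of \eqref{lip} is at most $Cp\log p$. Summing over $j$ and using \eqref{transport}--\eqref{trunc}, we get
\[
h^{-2}\sum_{i,j}\mathcal I_{ij}\le C\log p\cdot\kappa_0(\alpha)+Cp^{-4}+C\log^2p\,(\Lambda+\gamma p)\frac{Bw}{p^2}.
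\]
Finally, $\Lambda B/p^2=\kappa_0(\alpha)$ and $\gamma B/p=\log p\cdot B/(np)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 2]
We use Assouad's method \cite{Tsy} with randomly placed edges. If $k=0$, only the last step is needed.

\emph{The prior.} Draw $(e_1,\dots,e_k)$ uniformly among sequences of distinct pairs in $\{1,\dots,h\}^2$ that form a bipartite graph with degrees at most $d-1$. Given fewer than $k$ such pairs, at most $h/4$ vertices on each side have full degree. So at least $(3h/4)^2-k\ge h^2/2$ positions are admissible for a further pair. In particular such sequences exist. Given the other pairs, $e_l$ is uniform on its admissible positions.

Draw independent fair bits $\omega_l$. For a large constant $C_2$, set
\[
\delta_l^2=\min\Big\{a_l^2,\ \frac1{\log p},\ \frac1{C_2M\kappa(a_l)w\log^3p}\Big\},\qquad
\beta_{e_l}=\frac{a_l+\omega_l\delta_l}{\sqrt n},\qquad
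\Theta=\begin{pmatrix}I&-\beta\\-\beta^T&I\end{pmatrix},
\]
where all other entries of the $h\times h$ matrix $\beta$ are zero. If $p$ is odd, append an independent standard normal coordinate, and regard it as part of the protocol's randomness. We have $\|\beta\|_{\rm op}\le2Ad\sqrt{\log p/n}\le2A/\log p$, so $\Theta\in\mathcal G(\mathbf a)$.

Write the data of one machine as $(U,V)$. The rows of $U$ have inverse covariance $\Omega=I-\beta\beta^T$, and $V-U\beta$ is standard Gaussian and independent of $U$. We reveal to the hub the edge positions, all randomness of the protocol, and the matrix $U$ of every machine.

\emph{Information in one message.} Fix $l$. Condition on the other positions, the other bits and the protocol's randomness. Let $\beta^0$ be $\beta$ without edge $l$. For admissible $(i,j)$ and $\theta\in[a_l,a_l+\delta_l]$, let $\Pb_{ij}$ be the law with $\beta=\beta^0+\theta\e_i\e_j^T/\sqrt n$. Let $\Pb_0$ and $\Omega_0$ correspond to $\beta^0$.

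Given $U$, the message $Y$ is a function of $Z=V-U\beta^0$. Under $\Pb_{ij}$, column $j$ of $Z$ is shifted by $\theta U_i/\sqrt n$, where $U_i$ is column $i$ of $U$. By the chain rule, the Fisher information of $(U,Y)$ about $\theta$ is
\begin{equation}\label{chain}
I_{ij}(\theta)=\frac n2\big\|\Omega^{-1/2}(\partial_\theta\Omega)\Omega^{-1/2}\big\|_F^2+\E_{ij}\Big[\frac{\|U_i\|_2^2}n\,\mathcal I_{ij}(U)\Big].
\end{equation}
Here $\mathcal I_{ij}(U)\le1$ is defined as in Lemma \ref{info}, with $u_i=U_i/\|U_i\|_2$ and $\alpha_i=\theta\|U_i\|_2/\sqrt n$. By (C3), the first term is at most
\[
C\|\beta\e_j\|_2^2\le Cd\log p/n\le C\min\{1,B/(np)\}\le C\kappa(a_l).
\]

Let $b=\lceil1/\gamma\rceil$. Let $\mathcal U$ be the event that every column of $U/\sqrt n$ has norm in $[1/2,1+C/\log p]$, and that every submatrix of $U$ with at most $b$ columns has operator norm at most $10\sqrt n$. Since $p^b\le e^{2n}$, (F1) and (F4) with $x=3\sqrt n$ give $\Pb_{ij}(\mathcal U^c)\le p^{-8}$. By Cauchy--Schwarz, $\mathcal U^c$ contributes $O(p^{-4})$ to \eqref{chain}.

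Sort the coordinates of any $v$ by magnitude into blocks of size $b$. The $\ell_2$ norm of each block after the first is at most $b^{-1/2}$ times the $\ell_1$ norm of the preceding block. On $\mathcal U$ this gives $\|Uv\|_2\le10\sqrt n(\|v\|_2+\sqrt\gamma\|v\|_1)$, so \eqref{rip} holds with $C_0=800$. On $\mathcal U$ we also have $\alpha_i\le\alpha:=a_l+C/\sqrt{\log p}$. Since $\log\kappa_0$ is $\tau$-Lipschitz on $[0,\infty)$, $\kappa(\alpha)\le C\kappa(a_l)$. Writing $f_{ij}=\mathcal I_{ij}(U)\mathbf 1_{\mathcal U}$, Lemma \ref{info} yields
\begin{equation}\label{pointwise}
h^{-2}\sum_{i,j}f_{ij}\le Cw\log^3p\cdot\kappa(a_l)\quad\text{for every }U.
\end{equation}

To use this, we pass to a law of $U$ that does not depend on $(i,j)$. Let $\ell=d\Pb_{ij}/d\Pb_0$ be the likelihood ratio of $U$, and let $\zeta=\log p$. The eigenvalues $\mu$ of $\Omega_0^{-1}(\Omega-\Omega_0)$ satisfy
\[
\sum\mu^2\le C\|\Omega-\Omega_0\|_F^2\le Cd\log^2p/n^2,
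\]
so $\zeta|\mu|\le1/2$. A Gaussian integral and (C3) give
\[
(\E_0\ell^\zeta)^{1/\zeta}=\prod_\mu\left[\frac{(1+\mu)^\zeta}{1+\zeta\mu}\right]^{n/(2\zeta)}\le\exp\Big(\frac{n\zeta}2\sum\mu^2\Big)\le C.
\]
As $0\le f_{ij}\le1$, H\"older's inequality implies
\[
\E_{ij}f_{ij}\le C(\E_0f_{ij})^{1-1/\log p}\le C(\E_0f_{ij}+1/p).
\]
Combine this with \eqref{chain}, \eqref{pointwise} and $\kappa\ge1/p$. For every machine and every $\theta\in[a_l,a_l+\delta_l]$, the average of $I_{ij}(\theta)$ over admissible positions is at most $Cw\log^3p\cdot\kappa(a_l)$.

\emph{From information to error.} At each point, the density of $(U,Y)$ is smooth in $\theta$, and is either always positive or always zero. Differentiating its square root and applying Cauchy--Schwarz bounds the squared Hellinger distance between $\omega_l=0$ and $\omega_l=1$ by
\[
\frac{\delta_l}4\int_{a_l}^{a_l+\delta_l}I_{ij}(\theta)\,d\theta.
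\]
In a one-round protocol, the $M$ pairs $(U,Y)$ are independent given $\Theta$ and the protocol's randomness. Squared Hellinger distance is subadditive over products and dominates squared total variation. Hence the mean squared total variation between the two values of $\omega_l$ is at most $CM\delta_l^2\kappa(a_l)w\log^3p$. This is at most $1/4$ for large $C_2$. So any guess $\hat\omega_l$ is wrong with probability at least $1/4$, even if the other bits are known.

Obtain $\hat\omega_l$ by rounding the corresponding entry of $\hat\Theta$ to the nearer of its two possible values. Put
\[
\Xi=\sum_l\delta_l^2\mathbf 1\{\hat\omega_l\ne\omega_l\}\Big/\sum_l\delta_l^2 .
\]
Then $0\le\Xi\le1$ and $\E\Xi\ge1/4$, so $\Pb(\Xi\ge1/8)\ge1/7$. On that event,
\[
\|\hat\Theta-\Theta\|_F^2\ge\frac{\sum_l\delta_l^2}{32n}\ge\frac1{Cw\log^3p}\sum_l\min\Big\{\frac{a_l^2}n,\frac1{nM\kappa(a_l)}\Big\},
\]
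where we used $1/\log p\ge a_l^2/(A^2\log^2p)$. The same probability bound holds for some $\Theta$ in the support of the prior.

\emph{The diagonal.} Fix one matrix $\Theta$ from the prior. Multiply its $i$th row and column by $\sqrt{1+\omega_i\delta}$, using $p$ new fair bits and $\delta=1/(C\sqrt{nM})$. The strengths are unchanged, and the matrix stays in $\mathcal G(\mathbf a)$. Flipping one bit changes a diagonal entry by $\delta$ and the matrix by $O(\delta)$ in Frobenius norm. The relative entropy between the two laws of the full data is $O(nM\delta^2)$. By Pinsker's inequality, their total variation is at most $1/2$ for large $C$. The preceding argument gives squared error at least $p\delta^2/32$ with probability at least $1/7$. Taking the larger of the two lower bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $\tau=\sqrt{2c\log p}$, so $\kappa_0(\sqrt{2r\log p})=p^{-(\sqrt c-\sqrt r)_+^2}$.

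\emph{Part 1.} Choose a constant $J$ with $(1-2/J)\sqrt r>\sqrt c$. By Lemma \ref{screen}(2), each list misclassifies each pair with probability at most $p^{-\epsilon_0}$, for a constant $\epsilon_0>0$. Apply Lemma \ref{vote} with $M\ge M_0=\lceil6/\epsilon_0\rceil$.

\emph{Part 2.} Apply Theorem \ref{main}(2) with $k=s/2$ and all $a_l=\sqrt{2r\log p}$.

\emph{Part 3.} Take $J=\lceil\log p\rceil$. By Lemma \ref{screen}(2), every edge is listed with probability at least $\pi=p^{-(\sqrt c-\sqrt r)^2}/(C\log^{3/2}p)$, and $M\pi\ge40\log p$. A non-edge is listed with probability at most $p^{-c}\le\pi/8$. By (F2) and a union bound, $\{e:N_e\ge M\pi/2\}=\Sc$ with probability $1-O(1/p)$. The hub broadcasts this set if it has at most $B$ elements, as $\Sc$ does. The machines return their sample covariances on it. The hub then computes $\Tor$ up to rounding, and Lemma \ref{complete}(1) gives the rate.
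\end{proof}

\end{document}
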